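# Best possible subsamples for functional composite quantile regression with light-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing subsampling methods for functional composite quantile regression optimize the probabilities of independent draws. We ask how well *any* $n$ weighted observations can reproduce the full-data loss, and how the answer depends on the number $K$ of quantile levels. We assume bounded curves, slopes in a smoothness ball, and a combined smoothness $a>3/2$ of curves and slopes. The errors have a regular, analytic, light-tailed density such as the normal or logistic, and the full sample size $N$ lies between $n^{1+c}$ and $n^C$. Accuracy is uniform in the slope, with a relative allowance for non-optimal intercepts. One subsample, drawn without a pilot, has error
$$K^{-2+1/(2a)}n^{-1/2}+n^{-1}$$
up to a factor $n^{o(1)}$, for all $K\le N$ at once. If the standardized covariate scores are i.i.d. and symmetric and the true slope lies in the inner half of the ball, no subsample improves on this by more than a power of $\log n$. A fixed number of levels is then confined to the Monte Carlo exponent $1/2$, while $n^{a/(4a-1)}$ levels reach the exponent $1$. Under the same conditions, the best uniform error for the pairwise rank loss is $n^{-1+o(1)}$.

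## 1 Introduction

The functional linear model relates a scalar response to a random curve; see Hall & Horowitz (2007) and, for quantile regression, Kato (2012). Composite quantile regression (CQR), proposed by Zou & Yuan (2008), fits one slope at $K$ quantile levels. As $K$ grows, its loss, minimized over the intercepts, approaches a multiple of the pairwise rank loss of Jaeckel (1972).

Massive datasets are often replaced by weighted subsamples. Wang & Ma (2021) derived optimal sampling probabilities for quantile regression, and Jin et al. (2023), among others, did so for CQR. Liu et al. (2023) and Yan et al. (2023) treated functional covariates, and Vayness & Sangnier (2026) treated reproducing kernel Hilbert spaces. Pan et al. (2024) obtained optimal probabilities for functional CQR. Their theory keeps $K$ fixed, but the last step of their algorithm minimizes the pairwise loss. This suggests a question: **are the two losses equally hard to subsample, and what happens in between?**

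The closest results concern coresets, which are weighted subsets that preserve a loss uniformly. Li et al. (2020) constructed coresets for a single quantile whose size is nearly linear in the dimension and quadratic in the inverse error. For the absolute loss in $\mathbb R^{d+1}$, the best worst-case error is $n^{-1/2-3/(2d)}$, by Bourgain et al. (1989), Matoušek (1996) and Siegel (2023). This exponent tends to $1/2$ as $d$ grows. Karnin & Liberty (2019) reached $\sqrt d/n$ for analytic functions of an inner product. These bounds hold for arbitrary data, but none gives an exponent above $1/2$ for a nonsmooth loss in infinite dimension.

We show that, under the model conditions (C1)–(C3) below, composing many levels raises the exponent from $1/2$ to $1$. Under the further condition (C4), we determine the best exponent for every $K\le N$. The lower bound covers all subsamples, including those chosen with knowledge of the full data and the true slope.

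The construction is a balanced sample in the sense of Deville & Tillé (2004), drawn by the rounding method of Bansal (2019). Balancing Taylor terms is an idea of Karnin & Liberty (2019), and their truncation in infinitely many variables follows Cohen et al. (2011). The lower bound detects the kinks of the loss at high frequency, as in Bourgain et al. (1989), with a test polynomial modelled on Riesz products.

Section 2 gives the criterion, the algorithm and the matching bounds. Section 3 applies the upper bound to prediction. All proofs are in the Appendix.

## 2 Methodology

The observations are i.i.d. from the model
$$y_i=\langle x_i,\beta_0\rangle+\varepsilon_i,\qquad \langle x,\beta\rangle=\int_0^1x(t)\beta(t)\,dt,\qquad i=1,\dots,N .$$
The error is independent of the curve and has distribution function $F$ and density $f$. For an orthonormal basis $\{\phi_j\}$ of $L^2[0,1]$ and some $s\ge0$, the slope $\beta_0$ belongs to
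$$\mathcal B=\Big\{\beta:\sum_{j\ge1}j^{2s}\langle\beta,\phi_j\rangle^2\le1\Big\}.$$

### 2.1 The composite quantile loss and the error of a subsample

Put $L=K+1$, $\tau_k=k/L$, $\rho_\tau(r)=r\{\tau-I(r<0)\}$ and $e_i(\beta)=y_i-\langle x_i,\beta\rangle$. A subsample is an element of $\mathcal W_n$, the set of probability vectors in $\mathbb R^N$ with at most $n$ nonzero entries. Its CQR loss and pairwise loss are
$$Q_w(\beta,b)=\frac1L\sum_{i=1}^N\sum_{k=1}^Kw_i\,\rho_{\tau_k}\{e_i(\beta)-b_k\},\qquad G_w(\beta)=\sum_{i,j}w_iw_j|e_i(\beta)-e_j(\beta)| .$$
Write $Q_N$ and $G_N$ for the full-data losses, in which $w_i=1/N$. For the pairwise loss we use the plain uniform error
$$\Delta_G(w)=\sup_{\beta\in\mathcal B}|G_w(\beta)-G_N(\beta)| .$$

A plain supremum over $b$ would hide the role of $K$, because $b_1=\dots=b_K$ reduces CQR to median regression. We therefore allow a relative error on the excess loss $\mathcal E(\beta,b)=Q_N(\beta,b)-\min_{b'}Q_N(\beta,b')$ caused by poor intercepts. Let $\Delta_K(w)$ be the smallest $\Delta$ such that
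$$|Q_w(\beta,b)-Q_N(\beta,b)|\le\Delta+\tfrac12\mathcal E(\beta,b)\qquad\text{for all }\beta\in\mathcal B,\ b\in\mathbb R^K. \tag{2.1}$$
This gives $Q_w\ge\min_bQ_N+\mathcal E/2-\Delta$ and $\min_bQ_w\le\min_bQ_N+\Delta$. Hence
$$\sup_{\beta\in\mathcal B}\big|\min_bQ_w(\beta,b)-\min_bQ_N(\beta,b)\big|\le\Delta_K(w). \tag{2.2}$$
The same two inequalities show that a minimizer of $Q_w+\mathrm{pen}(\beta)$ is within $4\Delta_K(w)$ of the minimum of $Q_N+\mathrm{pen}(\beta)$. This holds for every penalty and over every subset of $\mathcal B$. One subsample thus serves all smoothing parameters and all spline spaces intersected with $\mathcal B$.

### 2.2 A balanced subsample and its error

Write $v_0=y$ and $v_j=\langle x,\phi_j\rangle$ for $j\ge1$. We use the following conditions.

- **(C1)** For some $\alpha\ge1/2$, almost surely $\sum_{j\ge J}v_j^2\le J^{1-2\alpha}$ for all $J\ge1$, and $a:=s+\alpha>3/2$.
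- **(C2)** The density $f$ is positive and has a bounded analytic extension to a strip around $\mathbb R$. For some $\gamma\ge1$ and $c,C>0$,
$$f(t)\le Ce^{-c|t|^\gamma},\qquad |f'(t)|\le C(1+|t|)^{\gamma-1}f(t),\qquad f\ge cF(1-F).$$
- **(C3)** $n^{1+c}\le N\le n^C$ for some $c,C>0$.

For $\alpha=1/2$, (C1) says only that $\|x\|_2\le1$ and $s>1$. The unit constants in (C1) and $\mathcal B$ are a choice of scale. Condition (C2) holds for normal and logistic errors and for finite normal mixtures. Unbounded curves and $t$ errors are not covered.

Fix $1<\mu<\min(2,a-1/2)$, and let $m=\lfloor n/\log^2n\rfloor$ and $J=\lceil\log\log n\rceil$.

**Algorithm 1.** Two-step balanced subsampling.

- **Step 1:** For each integer $l$, let stratum $l$ consist of the $N_l$ observations with $\lfloor y_i\rfloor=l$. Give each of them the probability $\pi_i=\min(1,m/N_l)$.
- **Step 2:** Divide the range of $(v_0,\dots,v_J)$ into the cells of the grid $J^{-4}\mathbb Z^{J+1}$. For each occupied cell, form the balancing variables
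$$\psi=I(\text{cell})\,v_{j_1}\cdots v_{j_q},\qquad q\ge0,\quad (j_1+2)\cdots(j_q+2)\le n^{1/\mu}.$$
Draw $R\in[0,1]^N$ by Lemma A.1, subject to $\sum_iR_i\psi(x_i,y_i)/\pi_i=\sum_i\psi(x_i,y_i)$ for all these $\psi$. Return $w_i=R_i/(N\pi_i)$.

The algorithm does not use $K$, $f$ or a pilot estimate. It establishes what is attainable, and we make no claim about its speed. Define
$$r_{n,K}=K^{-2+1/(2a)}\,n^{-1/2}+n^{-1}.$$

**Theorem 2.1.** *Under (C1)–(C3), with probability tending to one, Algorithm 1 returns $w\in\mathcal W_n$ with*
$$\Delta_K(w)\le H_n\,r_{n,K}\quad\text{for all }1\le K\le N,\qquad \Delta_G(w)\le H_n/n ,$$
*where $H_n=(\log n)^C\exp\{C(\log n)^{1-1/\gamma}\}=n^{o(1)}$ for a constant $C$.*

The rate has the following origin. At the population intercepts, the CQR loss is an analytic function plus a ripple of period about $K^{-1}$ and height about $K^{-2}$. Balancing removes the analytic part. The ripple is averaged at the Monte Carlo rate, and uniformity over $\mathcal B$ costs $K^{1/(2a)}$. The ripple is higher where the density is small, which is why Step 1 oversamples the tails. Refitting the intercepts costs $n^{-1}$.

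### 2.3 Optimality among all subsamples

- **(C4)** $v_j=j^{-\alpha}\xi_j$ for $j\ge1$, where the $\xi_j$ are i.i.d., symmetric and nondegenerate, and $\beta_0\in\frac12\mathcal B$.

This is compatible with (C1) for every $\alpha>1/2$.

**Theorem 2.2.** *Under (C1)–(C4), there is a constant $C$ such that, with probability tending to one,*
$$\inf_{w\in\mathcal W_n}\Delta_K(w)\ge(\log n)^{-C}\,r_{n,K}\qquad\text{for all }1\le K\le N .$$

**Theorem 2.3.** *Under (C1)–(C4), there is a constant $C$ such that, with probability tending to one, $\inf_{w\in\mathcal W_n}\Delta_G(w)\ge(\log n)^{-C}n^{-1}$.*

Under (C1)–(C4), the best errors are therefore as follows, up to factors $n^{o(1)}$. For logistic errors these factors are powers of $\log n$.

| Loss | Best error |
|---|---|
| CQR, $K$ fixed | $n^{-1/2}$ |
| CQR, $K\le n^{a/(4a-1)}$ | $K^{-2+1/(2a)}n^{-1/2}$ |
| CQR, $n^{a/(4a-1)}\le K\le N$ | $n^{-1}$ |
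| Pairwise loss | $n^{-1}$ |

## 3 An application

The usual prediction rate from $N$ curves is $N^{-2a/(2a+1)}$ (Cai & Yuan, 2012). Let $d_2(\beta,\beta')^2=E\langle x,\beta-\beta'\rangle^2$, where $x$ is a new curve.

**Theorem 3.1.** *Assume (C1)–(C3), $Ex=0$ and $K\le N$. Let $w$ come from Algorithm 1, and let $(\hat\beta,\hat b)$ minimize $Q_w$ over $\mathcal B\times\mathbb R^K$. With probability tending to one,*
$$d_2(\hat\beta,\beta_0)^2\le n^{o(1)}\{N^{-2a/(2a+1)}+r_{n,K}\}.$$

Thus $n=N^{2a/(2a+1)}$ curves and $n^{a/(4a-1)}$ levels retain the full-data exponent. For example, take $s=2$ and $\alpha=1$, which under (C4) gives covariance eigenvalues of order $j^{-2}$. Then $r_{n,K}=K^{-11/6}n^{-1/2}+n^{-1}$, and $n=N^{6/7}$ with $K=n^{3/11}$ suffices.

## Appendix

Throughout, $n$ is large and (C1)–(C3) hold. The constants $c,C$ depend only on $\mu$ and the quantities in the conditions. Both $U\lesssim V$ and $U=\tilde O(V)$ mean $|U|\le H_nV$, with a constant in $H_n$ that may change. All bounds are uniform in $K\le N$.

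Let $P$, $P_N$ and $P_w$ be the population, full-data and subsample distributions. Let $d_\infty(\beta,\beta')$ be the supremum of $|\langle x,\beta-\beta'\rangle|$ over curves satisfying (C1). On $\mathcal B$ we have $|\langle x,\beta\rangle|\le1$ and $d_2\le d_\infty\le2$.

The residual $e(\beta)$ has distribution function $F_\beta(t)=EF(t+\langle x,\beta-\beta_0\rangle)$ and density $f_\beta$. By (C2), $f_\beta\ge c\min(F_\beta,1-F_\beta)$. Set
$$b_k(\beta)=F_\beta^{-1}(\tau_k),\qquad \ell_\beta(r)=\frac1L\sum_k\rho_{\tau_k}\{r-b_k(\beta)\},\qquad \Gamma(\beta,b)=\frac1L\sum_k\int_{b_k(\beta)}^{b_k}(F_\beta-\tau_k)\,dt\ge0 .$$
Call $k$ *central* if $1/4\le\tau_k\le3/4$. There are at least $L/4$ central levels.

Put $\lambda=\log N$ and $\Lambda=C\lambda^{1/\gamma}$, with $C$ so large that $E(1+|\varepsilon|)I(|\varepsilon|>\Lambda-4)\le N^{-3}$. Then $|b_k(\beta)|\le\Lambda$. On $[-\Lambda-4,\Lambda+4]$ we have $|(\log f)'|\le C\lambda^{1-1/\gamma}$. So for $|l|\le\Lambda$ and $|t-l|\le2$,
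$$f(l)\lesssim f_\beta(t),\qquad f_\beta(t)+|f_\beta'(t)|\lesssim f(l),\qquad |\dot F_\beta(t)|+|\dot F'_\beta(t)|\lesssim f(l)\,d_2(\beta',\beta''). \tag{A.1}$$
The dot denotes the derivative as $\beta$ moves linearly from $\beta'$ to $\beta''$ in unit time.

Let $p_l=P(\lfloor y\rfloor=l)$, and let $P^l$ be the conditional law in stratum $l$. Let $\mathcal A$ be the event that every occupied stratum has $|l|\le\Lambda-2$ and $N_l\le\max(m,2Np_l)$. The choice of $\Lambda$ and Chernoff's bound give $\Pr(\mathcal A)\to1$. On $\mathcal A$, all residuals lie in $[-\Lambda,\Lambda]$.

### Lemmas for the upper bound

The first lemma is Bansal's (2019) rounding argument, stopped before any constraint is dropped.

**Lemma A.1.** *For $\pi\in[0,1]^N$ and a $T\times N$ matrix $A$, there is a random $R\in[0,1]^N$ with $AR=A\pi$, with at most $2T$ coordinates in $(0,1)$, and with*
$$E\exp\langle\theta,R-\pi\rangle\le\exp\Big(4\sum_i\pi_i\theta_i^2\Big)\qquad\text{for }\|\theta\|_\infty\le1/4 .$$
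*Coordinates with $\pi_i=1$ have $R_i=1$.*

***The proof of Lemma A.1.*** If a subspace of $\mathbb R^I$ has dimension above $|I|/2$, it contains the range of a nonzero positive semidefinite matrix $U$ with $U\preceq2\,\mathrm{diag}(U)$ (Bansal & Garg, 2017; Bansal, 2019, Theorem 2.5).

Start at $R=\pi$. While the set $I$ of fractional coordinates has more than $2T$ elements, apply this fact to the kernel of $A$ restricted to $I$. Run a Brownian motion with covariance $U$ until another coordinate reaches $0$ or $1$. This ends after at most $N$ rounds.

Let $Y=\langle\theta,R-\pi\rangle+4\sum\theta_i^2R_i(1-R_i)$. Since $|\partial_iY|\le2|\theta_i|$, the drift of $e^Y$ is
$$e^Y\Big\{\tfrac12\nabla Y^{\mathsf T}U\nabla Y-4\sum\theta_i^2U_{ii}\Big\}\le0 .$$
Optional stopping gives the bound. ∎

**Lemma A.2.** *Let $V_l\psi=\sum_{\lfloor y_i\rfloor=l}(w_i-1/N)\psi(x_i,y_i)$ for a fixed bounded function $\psi$ on stratum $l$. Given the stratum labels, on $\mathcal A$, with probability at least $1-2e^{-t}$,*
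$$|V_l\psi|\le Cp_l\big\{(tP^l\psi^2/m)^{1/2}+t\|\psi\|_\infty/m\big\}.$$

***The proof of Lemma A.2.*** If $N_l\le m$, then $V_l=0$. Otherwise $V_l\psi=(N_l/Nm)X$, where $X=\sum(R_i-\pi_i)\psi(x_i,y_i)$, $\pi_i=m/N_l$ and $N_l/N\le2p_l$. Given the labels, the observations in the stratum are i.i.d. from $P^l$. For $|\theta|\|\psi\|_\infty\le1/4$, Lemma A.1 gives
$$Ee^{\theta X}\le\{P^l\exp(4m\theta^2\psi^2/N_l)\}^{N_l}\le\exp(8m\theta^2P^l\psi^2).$$
Chernoff's bound completes the proof. ∎

**Lemma A.3.** *For $\delta\le2$, the logarithms of the $\delta$-covering numbers of $\mathcal B$ in $d_\infty$ and $d_2$ are at most $C\delta^{-1/(a-1/2)}\log(4/\delta)$ and $C\delta^{-1/a}\log(4/\delta)$, respectively. Moreover, let $\varrho\ge N^{-2}$, and suppose that a $d_\infty$-continuous process on a subset of $\mathcal B$ satisfies*
$$\Pr\big\{|Y_\beta-Y_{\beta'}|>A_1\sqrt t\,\min(d_2,\varrho)+A_2\,t\,d_\infty\big\}\le2e^{-t},\qquad t>0 .$$
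*Then $\sup|Y_\beta-Y_{\beta'}|\lesssim A_1\varrho^{1-1/(2a)}+A_2$ with probability at least $1-e^{-\lambda^2}$.*

***The proof of Lemma A.3.*** Write $\langle x,\beta\rangle=\sum j^{-s}v_ju_j$ with $\|u\|_2\le1$. By (C1), $\sum_{j>q}j^{-2s}v_j^2\le q^{1-2a}$. Truncation at $q$ and a volume bound give the first estimate. The same inequality bounds the squared Hilbert–Schmidt distance of the map $u\mapsto\langle x,\beta\rangle\in L^2(P)$ from a map of rank $q$. Its $2q$-th singular value is therefore at most $q^{-a}$, which gives the second estimate.

Now use Dirksen (2015, Theorem 3.5), with the chaining functionals bounded by entropy integrals. It states that if increments exceed $\sqrt t\,D_2+tD_1$ with probability at most $2e^{-t}$, for two pseudometrics $D_1,D_2$, then for $t\ge1$ the oscillation is at most
$$C\Big\{\int\sqrt{\log\mathcal N(D_2,\delta)}\,d\delta+\int\log\mathcal N(D_1,\delta)\,d\delta+\sqrt t\,\mathrm{diam}(D_2)+t\,\mathrm{diam}(D_1)\Big\}$$
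with probability at least $1-e^{-t}$. Here $\mathcal N$ is the covering number. Take $t=\lambda^2$. The second integral converges because $a>3/2$. ∎

**Lemma A.4.** *Let $(\hat P,M)$ be $(P_w,m)$ or $(P_N,N)$, with residual distribution function $\hat F_\beta$ and loss $\hat Q$. With probability tending to one, for all $\beta\in\mathcal B$, $K\le N$ and $b$,*
$$\sup_t|\hat F_\beta(t)-F_\beta(t)|\lesssim M^{-1/2}, \tag{A.2}$$
$$|\hat Q(\beta,b)-\hat Q(\beta,b(\beta))-\Gamma(\beta,b)|\le\Gamma(\beta,b)/10+\tilde O(1/M), \tag{A.3}$$
$$|\mathcal E(\beta,b)-\Gamma(\beta,b)|\le\Gamma(\beta,b)/10+\tilde O(1/N). \tag{A.4}$$

***The proof of Lemma A.4.*** Sum Lemma A.2 over the strata, and apply Bernstein's inequality to $P_N-P$. On $\mathcal A$, outside an event of probability $C\Lambda e^{-t}$,
$$|(\hat P-P)\psi|\le C\{(tP\psi^2/M)^{1/2}+t\|\psi\|_\infty/M\}.$$
For dyadic $\delta$ from $1$ down to about $M^{-1/2}$, take the product of a $\delta$-net of $(\mathcal B,d_\infty)$ and the grid $\delta\mathbb Z\cap[-\Lambda-3,\Lambda+3]$. Its log-cardinality is $\tilde O(1/\delta)$. Link each point to a nearest point of the preceding net.

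Linked indicators $I\{e(\beta)\le r\}$ differ on a set of probability at most $C\delta$. By a union bound, every link contributes $\tilde O\{M^{-1/2}+1/(M\delta)\}=\tilde O(M^{-1/2})$, and so does the coarsest net. For $|r|\le\Lambda$, any indicator lies between two from the finest net whose means differ by $O(M^{-1/2})$. Outside $[-\Lambda,\Lambda]$, both $|\hat F_\beta-F_\beta|$ and its integral are $O(N^{-3})$. This proves (A.2).

Call the bound in (A.2) $\zeta$. The left side of (A.3), minus $\Gamma/10$, is at most
$$\frac1L\sum_k\int\Big(|\hat F_\beta-F_\beta|-\frac{|F_\beta-\tau_k|}{10}\Big)_+dt\le\frac\zeta L\sum_k\mathrm{Leb}\{|t|\le\Lambda:|F_\beta(t)-\tau_k|\le10\zeta\}+O(N^{-3}).$$
At most $40\zeta L$ levels have $\min(\tau_k,1-\tau_k)<20\zeta$, and each of their sets has measure at most $2\Lambda$. For the other levels, the lower bound on $f_\beta$ gives measure at most $C\zeta/\min(\tau_k,1-\tau_k)$. The total is $O\{\zeta^2(\Lambda+\log L)+N^{-3}\}$, which proves (A.3).

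Finally, (A.3) gives $0\le Q_N(\beta,b(\beta))-\min_bQ_N(\beta,b)\lesssim1/N$, and (A.4) follows. ∎

**Lemma A.5.** *With probability tending to one, $\sup_{\beta\in\mathcal B}|(Q_w-Q_N)(\beta,b(\beta))|\lesssim r_{n,K}$ for all $K\le N$.*

***The proof of Lemma A.5.*** Let $S(z)=\frac12-(z-\lfloor z\rfloor)$. Almost everywhere,
$$\ell_\beta'=\frac{\lfloor LF_\beta\rfloor-K/2}{L}=F_\beta-\frac12+\frac1LS(LF_\beta).$$
In stratum $l$, where $|e(\beta)-l|\le2$, write $\ell_\beta=\ell_\beta(l)+g_\beta+h_\beta$ with
$$g_\beta(r)=\int_l^r(F_\beta-\tfrac12)\,dt,\qquad h_\beta(r)=\frac1L\int_l^rS(LF_\beta)\,dt .$$
The constant is balanced exactly, because the cells refine the strata.

*The analytic part.* By (C2) and Cauchy's estimates, $|g_\beta^{(q)}|\le C^qq!$ for $q\ge1$. Fix a cell. For $j\le J$ let $\tilde v_j$ be $v_j$ minus the corresponding coordinate of the cell's corner, and for $j>J$ let $\tilde v_j=v_j$. Then $e(\beta)=r_0+\sum_{j\ge0}c_j\tilde v_j$, where $r_0$ is constant on the cell, $c_0=1$ and $c_j=-\langle\beta,\phi_j\rangle$. By Cauchy–Schwarz, and (C1) applied to dyadic blocks,
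$$\Sigma:=\sum_{j\ge0}(j+2)^\mu|c_j\tilde v_j|\le CJ^{-1}+CJ^{\mu+1/2-a}\to0 .$$
Expand the Taylor series of $g_\beta$ at $r_0$ into monomials $\tilde v_{j_1}\cdots\tilde v_{j_q}$. Those with $\prod(j_i+2)^\mu\le n$ lie in the span of the balancing variables. The others contribute at most $n^{-1}\sum_{q\ge1}(C\Sigma)^q\le1/n$ in absolute value. The analytic part therefore contributes at most $2/n$ to $Q_w-Q_N$.

*The ripple.* For bounded Lipschitz $\Psi$ and smooth $g$, integration by parts gives
$$\Big|\int_l^r\Psi'(LF_\beta)\,g\,dt\Big|\le\frac{2\|\Psi\|_\infty}L\Big\{\sup|g/f_\beta|+\sup|(g/f_\beta)'|\Big\}, \tag{A.5}$$
with suprema over $|t-l|\le2$. Take $g=1$ and let $\Psi$ be a periodic primitive of $S$. By (A.1), $|h_\beta|\lesssim1/\{L^2f(l)\}$.

Next, replace $S$ by a mollified version. Then $\dot h_\beta(r)=\int_l^rS'(LF_\beta)\dot F_\beta\,dt$. Apply (A.5) with $\Psi=S$ and $g=\dot F_\beta$. The bound involves only $\|S\|_\infty$, so the mollification can be removed. We obtain $|h_\beta(r)-h_{\beta'}(r)|\lesssim d_2(\beta,\beta')/L$.

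Put $\psi_\beta=h_\beta\{e(\beta)\}$ and $\varrho=1/\{Lf(l)\}$. The function $h_\beta$ is $(1/L)$-Lipschitz. The bound on $(\log f)'$ shows that $p_l\lesssim f(l)$ and that the law of $x$ under $P^l$ has density $\tilde O(1)$ with respect to its law under $P$. Hence
$$\|\psi_\beta-\psi_{\beta'}\|_{L^2(P^l)}\lesssim\min(d_2,\varrho)/L,\qquad\|\psi_\beta-\psi_{\beta'}\|_\infty\lesssim d_\infty/L .$$
Lemma A.2 gives $|V_l\psi_{\beta_0}|\lesssim L^{-2}m^{-1/2}$. Together with Lemma A.3, it also gives
$$\sup_\beta|V_l(\psi_\beta-\psi_{\beta_0})|\lesssim\frac{f(l)\,\varrho^{1-1/(2a)}}{L\sqrt m}+\frac1m=\frac{f(l)^{1/(2a)}L^{-2+1/(2a)}}{\sqrt m}+\frac1m\lesssim r_{n,K}.$$
These bounds fail with probability $O(e^{-\lambda^2})$. Take a union bound over $K$ and $l$, and sum over the $O(\Lambda)$ strata. ∎

### Lemmas for the lower bounds

Now assume (C4) as well, so that $|\xi_j|\le1$. For an integer $d$ with $\lambda^{12}\le d\le N$, put $\eta=d^{-a}/2$ and $\Omega=\lambda/\eta$. For $u\in\{-1,1\}^d$, define
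$$\beta_u=\beta_0+\frac\eta{\sqrt d}\sum_{j\le d}j^\alpha u_j\phi_j\in\mathcal B,\qquad Z_i=\frac\eta{\sqrt d}\sum_{j\le d}\xi_{ij}u_j,\qquad z_i=e^{\mathrm i\Omega Z_i}.$$
Then $e_i(\beta_u)=\varepsilon_i-Z_i$. By symmetry, $F_{\beta_u}$ does not depend on $u$, and neither does $\bar b=b(\beta_u)$. Put $b^0=b(\beta_0)$. Since $|F_{\beta_u}-F|\le C\eta$, we have $|\bar b_k-b_k^0|\le C\eta$ for central $k$.

Let $E_u$ and $P_u$ refer to a uniform $u$, with the data fixed. Call a quantity *negligible* if it is $O(e^{-c\lambda^2})$. This property survives multiplication by powers of $N$. The next three lemmas hold outside events of negligible probability, so they can be used for all $K\le N$ at once.

**Lemma A.6.** *For each $A\subset\{1,\dots,N\}$ with $|A|\le2$, let $\psi_A(u)$ depend only on $u$ and the observations in $A$, with $E|\psi_A(u)|^2\le N^C$. Then*
$$\sum_A\sum_\kappa\Big|E_u\,\psi_A\prod_iz_i^{\kappa_i}\Big|$$
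*is negligible. Here $\kappa\in\{0,\pm1,\pm2\}^N$ vanishes on $A$ and has between $1$ and $4d/\lambda^2$ nonzero entries.*

***The proof of Lemma A.6.*** Let $\chi$ be the characteristic function of $\xi_1$, so that $0\le\chi(t)\le e^{-ct^2}$ for $|t|\le1$. If $u$ and $u'$ differ in $D$ places and $\kappa_i\ne0$, then
$$E\{z_i(u)\overline{z_i(u')}\}^{\kappa_i}=\chi(2\kappa_i\lambda/\sqrt d)^D\le e^{-c\lambda^2D/d}.$$
Suppose that $\kappa$ has $q$ nonzero entries. Independence of the observations gives
$$E\Big|E_u\psi_A\prod z_i^{\kappa_i}\Big|^2\le N^C\Big(\frac{1+e^{-cq\lambda^2/d}}2\Big)^d\le N^Ce^{-c'q\lambda^2}.$$
There are at most $(4N)^q$ such $\kappa$. Sum the square roots and apply Markov's inequality. ∎

**Lemma A.7.** *Fix a function $\ell$ with $|\ell(t)|\le N(1+|t|)$ and an integer $1\le q\le\min(d/\lambda^2,n/2)$. Put $A_i=E_u\ell(\varepsilon_i-Z_i)z_i$. Then, for all $\nu\in[-1,1]^N$ and all index sets $\mathcal S$ of size $n$, up to a negligible term,*
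$$\max_u\Big|\sum_{i=1}^N\nu_i\ell(\varepsilon_i-Z_i)\Big|\ge\frac12\sqrt{\frac qn}\sum_{i\in\mathcal S}|\nu_iA_i| .$$

***The proof of Lemma A.7.*** Choose $|c_i|=1$ with $c_i\nu_iA_i\ge0$, and set
$$\sigma_q=\binom nq^{-1/2}\sum_{B\subset\mathcal S,\,|B|=q}\ \prod_{i\in B}c_iz_i,\qquad\Pi=\sigma_q\overline{\sigma_{q-1}} .$$
View $|\sigma_q|^2$, $|\sigma_{q-1}|^2$ and $\Pi$ as Laurent polynomials in the $z_i$. Their exponent vectors have entries in $\{0,\pm1\}$, at most $2q$ of them nonzero. By Cauchy–Schwarz, all coefficients have modulus at most one. Thus the error bounds from Lemma A.6 are uniform in $\mathcal S$ and $\nu$.

The first two polynomials have constant term one. Lemma A.6 with $A=\emptyset$ and Cauchy–Schwarz give $E_u|\Pi|\le1+o(1)$.

Next apply Lemma A.6 with $\psi_{\{i\}}=\ell(\varepsilon_i-Z_i)z_i^j$, for $j=0,\pm1$. In $E_u\ell(\varepsilon_i-Z_i)\Pi$, the monomials that involve an index other than $i$ have negligible total contribution. Every monomial of $\Pi$ has total degree one, so only $z_i$ remains. Its coefficient is zero for $i\notin\mathcal S$. For $i\in\mathcal S$ it is
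$$c_i\binom{n-1}{q-1}\Big\{\binom nq\binom n{q-1}\Big\}^{-1/2}=c_i\frac{\sqrt{q(n-q+1)}}n ,$$
which has modulus at least $\sqrt{q/(2n)}$. Integrating $\sum\nu_i\ell(\varepsilon_i-Z_i)$ against $\Pi$ proves the lemma. ∎

**Lemma A.8.** *Let $Z$ be any $Z_i$, or any $Z_i-Z_j$ with $i\ne j$. Then $E_ue^{\mathrm i\Omega Z}$, $E_uZe^{\mathrm i\Omega Z}$ and $P_u(|Z|>\lambda\eta)$ are negligible. Uniformly for $|t|\le C\eta$,*
$$|E_u(t-Z)_+e^{\mathrm i\Omega Z}|\ge\frac{c\eta}{\lambda^2},\qquad|E_uI(Z<t)e^{\mathrm i\Omega Z}|\ge\frac c\lambda,\qquad P_u\Big(|Z-t|\le\frac{2\eta}{\lambda^2}\Big)\le\frac C{\lambda^2}.$$

***The proof of Lemma A.8.*** Write $Z=\eta d^{-1/2}\sum c_ju_j$, where $|c_j|\le2$. By Hoeffding's inequality, we may assume that $\sum c_j^2\ge cd$ for all these $Z$. The first three claims follow from $E_ue^{\mathrm i\omega Z}=\prod\cos(\omega\eta c_j/\sqrt d)$, its derivative in $\omega$, and Hoeffding's inequality again.

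Let $\varphi$ be the centred normal density with the variance of $Z$, which is of order $\eta^2$. By the Berry–Esseen theorem, the two distribution functions differ by $O(d^{-1/2})=O(\lambda^{-6})$. This gives the last claim.

Truncated to $|Z|\le\lambda\eta$, the two remaining integrands have total variation $O(\eta\lambda^3)$ and $O(\lambda^2)$. Passing to $\varphi$ therefore costs $O(\eta\lambda^{-3})$ and $O(\lambda^{-4})$. By integration by parts, the normal integrals are
$$-\varphi(t)e^{\mathrm i\Omega t}/\Omega^{2}+O(\eta\lambda^{-3})\qquad\text{and}\qquad\varphi(t)e^{\mathrm i\Omega t}/(\mathrm i\Omega)+O(\lambda^{-2}).$$
Finally, $\varphi(t)\ge c/\eta$. ∎

### The proofs of the theorems

***The proof of Theorem 2.1.*** On $\mathcal A$ there are $n^{o(1)}$ occupied cells. For $1<\sigma<\mu$, each has at most $n^{\sigma/\mu}\prod_{j\ge2}(1-j^{-\sigma})^{-1}$ balancing variables. So there are $T=o(n)$ constraints.

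Balancing the cell indicators gives $\sum w_i=1$. Since $\pi_i$ is constant on cells, it also gives $\sum R_i=\sum\pi_i=O(\Lambda m)=o(n)$. The support of $w$ has at most $\sum R_i+2T$ elements, so $w\in\mathcal W_n$.

By Lemma A.5, (A.3) and (A.4),
$$|Q_w-Q_N|\le\tilde O(r_{n,K})+\Gamma/5\le\tilde O(r_{n,K})+\mathcal E/2 .$$
This is the bound on $\Delta_K$.

For a weighted residual distribution function $\hat F$, the pairwise loss is $2\int\hat F(1-\hat F)\,dt$. The minimum of the CQR loss over $b$ is $\int\Phi_K(\hat F)\,dt$, where
$$\Phi_K(z)=\frac1L\sum_k\min\{(1-\tau_k)z,\ \tau_k(1-z)\}.$$
This Riemann sum is within $1/L$ of $z(1-z)/2$, and it vanishes at $0$ and $1$. Thus $|G_w-4\min_bQ_w|\le8\Lambda/L$, and likewise for the full data. Take $K=N$ and use (2.2). ∎

***The proof of Theorem 2.2.*** Let $w\in\mathcal W_n$, $\Delta=\Delta_K(w)$ and $\nu_i=w_i-1/N$. Let $\mathcal S$ be a set of size $n$ containing the support of $w$. None of the events used below depends on $w$.

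*Step 1: mass near the kinks.* Let $W$ be a nonempty set of central levels, with indicator vector $1_W$. Suppose that
$$\Delta+1/N\le n^{-1/4}\eta^2|W|/L. \tag{A.6}$$
For $b^\pm=b^0\pm\eta1_W$, (A.4) gives $\mathcal E(\beta_0,b^\pm)\ge c\eta^2|W|/L$ and $\mathcal E(\beta_0,b^0)\lesssim1/N$. By (2.1),
$$\frac1L\sum_{k\in W}\sum_iw_i(\eta-|\varepsilon_i-b_k^0|)_+=Q_w(\beta_0,b^+)+Q_w(\beta_0,b^-)-2Q_w(\beta_0,b^0)\ge\frac{c\eta^2|W|}L .$$
Consequently,
$$\sum_{k\in W}\sum_iw_iI(|\varepsilon_i-b_k^0|\le\eta)\ge c\eta|W|. \tag{A.7}$$
Call $i$ *good* if $|\varepsilon_i-b_k^0|\le\eta$ for some $k\in W$. The sum of $|\nu_i|$ over good $i\in\mathcal S$ is at least their total weight minus $n/N$, and $n/N\le n^{-c}$.

*Step 2: the term $n^{-1}$.* We may assume that $\Delta\le1/n$. Take $d=\lceil\lambda^{12}\rceil$, $\delta=\eta/\lambda^2$ and $h=\delta/\sqrt n$. The central $\bar b_k$ lie in a bounded interval. So some interval $[t_0,t_0+\delta]$ contains those with $k$ in a set $W$ of size at least $c\delta L$. Condition (A.6) holds, and (A.7) gives the good observations weight at least $c\eta$. Let
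$$\ell(t)=\frac1{h|W|}\sum_{k\in W}\{\rho_{\tau_k}(t-\bar b_k)-\rho_{\tau_k}(t-\bar b_k-h)\}.$$
Up to a bounded additive constant, $\ell$ differs from $I(t>t_0)$ by at most $I(0\le t-t_0\le2\delta)$. Lemma A.8 therefore gives $|A_i|\ge c/\lambda$ for good $i$. By Lemma A.7 with $q=1$,
$$\max_u\Big|\sum_i\nu_i\ell(\varepsilon_i-Z_i)\Big|\ge\frac{c\eta}{\lambda\sqrt n}=c\lambda h .$$
On the other hand, apply (2.1) and (A.4) at $(\beta_u,\bar b)$ and $(\beta_u,\bar b+h1_W)$, where $\Gamma\le Ch^2|W|/L$. They bound the same maximum by $Ch+C\{\Delta+\tilde O(1/N)\}/(h\delta)$. Hence $\Delta+\tilde O(1/N)\ge h^2\delta$. By (C3), $\Delta\ge\lambda^{-C}/n$.

*Step 3: the term involving $K$.* By Step 2, we may assume that $L^{-2+1/(2a)}\ge n^{-1/2}$, which implies $L\le n^{3/10}$. We may also assume that $\Delta\le L^{-2+1/(2a)}n^{-1/2}$. Then $\Delta+1/N\le2L^{-2}n^{-2/5}$.

Take $d=\lceil\lambda^{12}L^{1/a}\rceil$, so that $\eta\asymp\lambda^{-12a}/L$. Let $W$ contain all central levels. Condition (A.6) holds. Consecutive $b_k^0$, and consecutive $\bar b_k$, are at least $c/L\gg\lambda\eta$ apart. The intervals in (A.7) are therefore disjoint, and the good observations have weight at least $c\eta L$.

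Take $\ell=\ell_{\beta_u}$, which does not depend on $u$. Let $i$ be good, with associated level $k$. For $|Z_i|\le\lambda\eta$, the value $\ell(\varepsilon_i-Z_i)$ equals $L^{-1}(\varepsilon_i-\bar b_k-Z_i)_+$ plus an affine function of $Z_i$ with coefficients $O(\Lambda)$. Lemma A.8 gives $|A_i|\ge c\eta/(L\lambda^2)$. By Lemma A.7 with $q=\lceil L^{1/a}\rceil$,
$$\max_u|(Q_w-Q_N)(\beta_u,\bar b)|\ge c\sqrt{\frac qn}\,\frac{\eta^2}{\lambda^2}\ge\lambda^{-C}L^{-2+1/(2a)}n^{-1/2}.$$
By (2.1) and (A.4), the left side is at most $\Delta+\tilde O(1/N)$. The right side is at least $\lambda^{-C}/n$, so (C3) absorbs the term $\tilde O(1/N)$. ∎

***The proof of Theorem 2.3.*** We may assume that $\Delta_G(w)\le1/n$. Take $d=\lceil\lambda^{12}\rceil$, and divide $[-\Lambda,\Lambda]$ into $B\le\lambda^C$ intervals of length at most $\eta$. Among the observations whose errors fall in each interval, mark one of largest weight. Let $\varpi$ be the total unmarked weight.

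We first bound $\varpi$ from below. Choose $t\in\mathbb R^{B+1}$ with $\|t\|_2=(B+1)^{-a}/2$ and $\sum_jt_j\xi_{ij}=0$ for all marked $i$. Then $\beta=\beta_0+\sum j^\alpha t_j\phi_j$ belongs to $\mathcal B$, and $|G_w(\beta)-G_w(\beta_0)|\le2\varpi$.

The function $z\mapsto E|\varepsilon_1-\varepsilon_2-z|$ is even and strongly convex on bounded intervals. So the population pairwise loss increases by at least $c\|t\|_2^2$ from $\beta_0$ to $\beta$. By (A.2), it is uniformly within $\tilde O(N^{-1/2})$ of $G_N$. Hence $\varpi\ge\lambda^{-C}$.

Let $\mathcal P$ be the set of pairs $i<j$ in the support of $w$ whose errors share an interval. Within one interval, $\sum_{i\ne j}w_iw_j$ is at least the square of the unmarked weight. By Cauchy–Schwarz,
$$\sum_{\mathcal P}w_iw_j\ge\varpi^2/(2B)\ge\lambda^{-C}.$$

Put $\nu_{ij}=w_iw_j-N^{-2}$ and $A_{ij}=E_u|e_i(\beta_u)-e_j(\beta_u)|z_i\bar z_j$. Since $|z|=2z_+-z$, Lemma A.8 gives $|A_{ij}|\ge c\eta/\lambda^2$ on $\mathcal P$. Choose $|c_{ij}|=1$ with $c_{ij}\nu_{ij}A_{ij}\ge0$, and let $\Pi=\sum_{\mathcal P}c_{ij}z_i\bar z_j$.

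Lemma A.6 gives $E_u|\Pi|^2\le n^2$. It also shows that $E_u|e_{i'}(\beta_u)-e_{j'}(\beta_u)|z_i\bar z_j$ is negligible unless $\{i',j'\}=\{i,j\}$; a factor whose index lies in $A=\{i',j'\}$ is absorbed into $\psi_A$. Up to a negligible term, we conclude that
$$n\,\Delta_G(w)\ge|E_u(G_w-G_N)(\beta_u)\Pi|\ge\frac{c\eta}{\lambda^2}\Big(\sum_{\mathcal P}w_iw_j-\frac{n^2}{N^2}\Big)\ge\lambda^{-C}.\qquad∎$$

***The proof of Theorem 3.1.*** Put $\psi_\beta=\ell_\beta\{e(\beta)\}$ and $V=\langle x,\beta-\beta_0\rangle$. Then
$$P(\psi_\beta-\psi_{\beta_0})=\frac1L\sum_kE\int_{b_k(\beta_0)}^{b_k(\beta)+V}(F-\tau_k)\,dt .$$
Every term is nonnegative. For central $k$ the range of integration is bounded, so the term is at least $cE\{V+b_k(\beta)-b_k(\beta_0)\}^2\ge cEV^2$, as $EV=0$. Thus $P(\psi_\beta-\psi_{\beta_0})\ge c\,d_2(\beta,\beta_0)^2$.

By (A.1), $|b_k(\beta)-b_k(\beta')|\lesssim d_2(\beta,\beta')$. Therefore $|\psi_\beta-\psi_{\beta'}|\lesssim|\langle x,\beta-\beta'\rangle|+d_2(\beta,\beta')$. Bernstein's inequality and Lemma A.3 give, with probability tending to one and for all dyadic $\varrho\in[1/N,2]$,
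$$\sup_{d_2(\beta,\beta_0)\le\varrho}|(P_N-P)(\psi_\beta-\psi_{\beta_0})|\lesssim\varrho^{1-1/(2a)}N^{-1/2}+N^{-1}.$$
Theorem 2.1, (2.2) and (A.4) give $P_N(\psi_{\hat\beta}-\psi_{\beta_0})\le\tilde O(r_{n,K})$. Hence $D=d_2(\hat\beta,\beta_0)$ satisfies $D^2\lesssim D^{1-1/(2a)}N^{-1/2}+r_{n,K}$. Solving this inequality proves the theorem. ∎
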